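# Anytime-Valid Inference for Sequential Synthetic DiD in Gaussian Panels with Factors of Any Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence sets for averages of event-study effects under staggered adoption and interactive fixed effects. We perturb the cohort means along random complex lines and compute the expected number of points at which a version of the Sequential SDiD estimator equals a candidate value. The resulting statistic is nonrandomized and needs no search over nuisance parameters. If the cohort means are Gaussian with known covariance and there are at most $r$ factors, we prove finite-sample coverage for every factor strength, both at one sample size and simultaneously at all sample sizes. These guarantees hold for any polynomial restriction on a Gaussian mean, with critical values free of its dimension and degree. Suppose further that there are exactly $r$ factors with $r$ fixed, the design and covariance are well conditioned, and the weakest factor in the $J\times T$ panel dominates $\sqrt{J+T}$ times the noise level. Then the sequential set asymptotically matches that of an oracle GLS estimator at sample sizes comparable to a planning horizon. The fixed-sample set matches the oracle interval if a tuning parameter tends to zero slowly enough.

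**Keywords:** event studies, interactive fixed effects, weak identification, confidence sequences, subvector inference.

**JEL Codes:** C12, C23, C38.

## 1 Introduction

Interactive fixed effects are a leading way to relax parallel trends in event studies. For staggered adoption, Arkhangelsky and Samkov (2024), henceforth AS, apply the Synthetic Difference in Differences (SDiD) estimator of Arkhangelsky et al. (2021) recursively to cohort means. They show that the result is first-order equivalent to an oracle regression on the unobserved factors. Their theorem fixes the number of cohorts and periods and requires the weakest factor to dominate the noise. They leave open the transition to factors below the noise, and they expect that efficiency requires a GLS oracle.

A researcher does not know which side of this transition her data are on. If units accumulate over time, she may also want to look at the results repeatedly. Can she report one confidence set that is valid for every factor strength and at every look, and still do as well as the oracle when the factors are visible?

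For Gaussian cohort means with known covariance and a known bound on the number of factors, we show that she can. We write a version of Sequential SDiD as a rational function of the cohort means. We then add imaginary noise to the data, draw a random complex line through the result, and count the points in a disc on that line at which the estimator equals a candidate value. We reject the candidate when the expected count is small. For a linear estimator this is exactly the Wald test.

Our main theorem says that one boundary controls this test at all sample sizes simultaneously, for every polynomial restriction in every dimension. The boundary is already sharp for a linear restriction. Curvature, singularities and nuisance parameters therefore call for no adjustment. A second theorem gives explicit fixed-sample critical values. At the 5% level they correspond to 2.25 standard errors with a default tuning parameter, and they approach 1.96 as that parameter shrinks.

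The main theorem rests on an inequality that may be useful elsewhere. The inequality of Li and Yau (1986) bounds the Laplacian of the logarithm of a heat flow from below, with a constant proportional to the dimension. For the flow started from the zero set of a complex polynomial, we show that the constant is that of the plane. This remains true when real and imaginary directions are smoothed by different amounts. With equal smoothing it is a form of the monotonicity formulas of Huisken (1990) and J. Zhu (2018). The unequal case is what turns the root count into a supermartingale.

Our results relate to three literatures.

First, we add to work on panels with weak factors. Yan and Wainwright (2024) obtain optimal entrywise intervals under staggered adoption, given i.i.d. Gaussian noise and a lower bound on factor strength. Armstrong, Weidner and Zeleneev (2022) and Alexopoulos (2026) allow weak factors by adding a bias allowance to the interval. Our coverage results need neither. Under the regularity conditions of Section 3.2, we also match the oracle in growing panels with correlated noise. The required factor strength has the smallest possible order when $J$ and $T$ are comparable. We claim oracle length only when all $r$ factors are detectable, so there is no conflict with the impossibility results of Y. Zhu (2019).

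Second, we add to work on subvector inference under weak identification. Projection (Dufour, 1997) and curvature bounds (Andrews and Mikusheva, 2016) give critical values that can grow with the number of nuisance parameters. Subvector Anderson–Rubin tests have been studied under homoskedasticity, Kronecker structure and heteroskedasticity (Guggenberger et al., 2012, 2024; Inoue et al., 2025). Two-step tests recover efficiency under strong identification in fixed dimension (Chaudhuri and Zivot, 2011; Andrews, 2017). These methods treat one sample size and optimize over the nuisance parameters. Ours averages univariate root counts. The use of imaginary noise to cancel Gaussian bias goes back to Stefanski (1989), and our fixed-sample theorem relies on a decomposition of Gaussian measure due to Klartag (2018).

Finally, we add to work on confidence sequences (Robbins and Siegmund, 1970; Howard et al., 2021). Our boundary is the normal-mixture boundary with time inverted, and like Manole and Ramdas (2023) we use martingales that run backward in the sample size. Universal inference (Wasserman et al., 2020) covers singular models but generally pays for their dimension. To our knowledge, ours is the first anytime-valid test of a general polynomial restriction that keeps the boundary of the linear case.

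The analysis has limitations. The finite-sample results need Gaussian means and a known covariance, and Section 4 relaxes this only asymptotically and for a fixed panel size. Monitoring is over new units, with the set of periods held fixed. When a factor is weak or $r$ is overstated, the sets remain valid but may be unbounded, and we give no upper bound on their length. We report no simulations.

Section 2 describes the method. Section 3 states the theory, Section 4 treats estimated covariances, and Section 5 concludes. Proofs are in the Appendix.

**Notation:** $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\sigma_r$ is the $r$th singular value. Transposes and $\langle A,B\rangle=\sum A_{jt}B_{jt}$ involve no complex conjugation. For a real vector $v$, $C_v=I-vv^\top/v^\top v$. We write $z=\Phi^{-1}(1-\alpha/2)$.

## 2 Methodology

### 2.1 Setup

There are $T$ periods and $J$ cohorts with adoption dates $t_1\le\dots\le t_J$. The treated cells are $\mathcal D=\{(j,t):t\ge t_j\}$. The control cohorts are $\mathcal C=\{j:t_j>T\}$, and the pre-periods are $\mathcal P=\{t:t<t_1\}$. The researcher chooses $r\ge1$, and we assume $|\mathcal C|,|\mathcal P|\ge r+1$.

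Units arrive in batches. Each batch contains the histories of $d_j^2$ units from cohort $j$. Let $Y_n$ be the $J\times T$ matrix of cohort means after $n$ batches, and let $X_n=\operatorname{diag}(d)Y_n$. A single fixed sample is the case $n=1$.

**Assumption 2.1 (Interactive Fixed Effects).** For some $\theta_j,\psi_t\in\mathbb R^r$,
$$\mathbb E[(Y_n)_{jt}]=\alpha_j+\beta_t+\theta_j^\top\psi_t+\tau_{jt}\mathbf 1\{(j,t)\in\mathcal D\}.$$

This is the aggregate model of AS. All parameters are unrestricted, so factors can be weak, collinear or absent. Write $m=\mathbb E X_n=L+U$, where $U_{jt}=d_j\tau_{jt}$ on $\mathcal D$ and $U$ is zero elsewhere. For fixed weights $\mu\neq0$ on $\mathcal D$, the target is
$$\tau=\sum_{(j,t)\in\mathcal D}\mu_{jt}\tau_{jt}=\langle w,U\rangle,\qquad w_{jt}=\mu_{jt}/d_j .$$
This covers single effects, event-time averages and the overall average. We do not assume that $\tau$ is identified.

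**Assumption 2.2 (Gaussian Batches).** $X_n$ is the average of $n$ independent $N(m,\Sigma)$ matrices, where $\Sigma$ is known and positive definite.

The covariance can have any pattern of heteroskedasticity, serial correlation and correlation across cohorts.

### 2.2 Estimator

We need an estimator that is rational in the data and exact on noiseless data. The ridge weights of AS are not exact, so we replace them.

Let $q$ be the least integer with $4^q\ge4\max(J,T)$. For a real or complex matrix $B$, define
$$\mathsf A(B)=\frac{[x^r]\operatorname{adj}\{I+x(BB^\top)^q\}}{[x^r]\det\{I+x(BB^\top)^q\}},$$
where $[x^r]$ extracts the coefficient of $x^r$. For $r=1$ this is $I-(BB^\top)^q/\operatorname{tr}(BB^\top)^q$. If $B$ is real of rank $r$, then $\mathsf A(B)=\lim_{x\to\infty}\{I+x(BB^\top)^q\}^{-1}$, the projector off the columns of $B$. The construction is a variant of the formula of Decell (1965).

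We apply it to two demeaned blocks of untreated data:
$$X^{\rm pre}=C_dX_{\cdot\mathcal P}C_1,\qquad X^{\rm con}=(C_{d_{\mathcal C}}X_{\mathcal C\cdot}C_1)^\top,$$
$$\hat M_1=\mathsf A(X^{\rm pre})C_d,\qquad \hat M_2=\mathsf A(X^{\rm con})C_1,\qquad \hat{\mathcal M}A=\hat M_1A\hat M_2 .$$
The two factors in each $\hat M_i$ commute, so both matrices are symmetric.

Let $V$ be a nonrandom positive definite working covariance. Solve the square linear system
$$y=\hat{\mathcal M}\{X-\hat U-(V-I)y\}\tag{2.1}$$
for $\hat U$ supported on $\mathcal D$ and $y$ supported off $\mathcal D$. The estimator is $F(X)=\langle w,\hat U\rangle$. The choice $V=\Sigma$ gives a GLS version. The choice $V=I$ gives the recursion of AS with new weights.

> **Algorithm 1: Sequential SDiD with exact weights ($V=I$)**
>
> 1. Run Gaussian elimination on the treated rows of $\hat M_1$, starting from the first cohort. Write the normalized row $j$ as $e_j-\omega^{(j)}$, with $\omega^{(j)}$ supported on later cohorts.
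> 2. Do the same on the post-period rows of $\hat M_2$, starting from the last period. Write row $t$ as $e_t-\lambda^{(t)}$, with $\lambda^{(t)}$ supported on earlier periods.
> 3. For $(j,t)\in\mathcal D$, with $t$ increasing and, within each $t$, $j$ decreasing:
>    - estimate $\hat U_{jt}=(e_j-\omega^{(j)})^\top X(e_t-\lambda^{(t)})$;
>    - impute $X_{jt}:=X_{jt}-\hat U_{jt}$.

**Proposition 2.1.** *In lowest terms, $F=P/Q$ for polynomials of degree at most $D=4qrJT+1$, and $F$ is not constant. At every parameter value in Assumption 2.1,*
$$P(m)-\tau Q(m)=0 .$$
*If $V=I$, Algorithm 1 computes $F$ whenever it does not divide by zero.*

A hypothesis about $\tau$ thus implies one polynomial restriction on $m$. The degree is large, and both $P$ and $Q$ can vanish when the factors are degenerate.

### 2.3 Inference and validation

Let $W_0,W_1,W_2$ be independent $N(0,\Sigma)$ draws, and let $\mathbb E^*$ average over them with the data held fixed. For a candidate value $\tau_0$, put $f=P-\tau_0Q$. For $\gamma>0$, define
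$$R_n(\gamma)=\mathbb E^*\,\#\Big\{\zeta\in\mathbb C:\ |\zeta|^2<\gamma,\ \ f\Big(X_n+\frac{iW_0+\zeta(W_1+iW_2)}{\sqrt n}\Big)=0\Big\},\tag{2.2}$$
$$S_n(\gamma)=-2\gamma\log\Big\{\sqrt{1+1/\gamma}\;R_n(\gamma)\Big\}.\tag{2.3}$$
Roots are counted with multiplicity. We write $S_n(\tau_0,\gamma)$ when the candidate matters.

To see why (2.3) is the natural scale, let $f$ be real and affine, with $t$-statistic $Z$. Its root lies in the disc when $Z^2+N_0^2<\gamma(N_1^2+N_2^2)$, for independent standard normals $N_l$. This has probability $(1+1/\gamma)^{-1/2}e^{-Z^2/2\gamma}$, so $S_n(\gamma)=Z^2$.

For monitoring, choose a planning horizon $N>0$ and report
$$\mathrm{CS}^{\rm seq}_n=\{\tau_0:S_n(\tau_0,1+n/N)<c_n\},\qquad c_n=\Big(1+\frac nN\Big)\log\frac{1+N/n}{\alpha^2}.$$
The horizon affects only the width. For $\alpha=0.05$ and $N/100\le n\le N$, the multiplier $\sqrt{c_n}$ lies between 3.03 and 3.66.

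For a single look, choose $\gamma$ and report
$$\mathrm{CS}^{\rm fix}_n=\{\tau_0:S_n(\tau_0,\gamma)<c(\gamma)\},\qquad c(\gamma)=-2\gamma\log\mathbb E\big[e^{-\chi_1^2/2\gamma}\,\big|\,\chi^2_1>z^2\big].$$
As $\gamma\to0$, $c(\gamma)\to z^2$. At $\alpha=0.05$, $\sqrt{c(\gamma)}$ is about 2.25, 2.14 and 2.07 for $\gamma=1$, $1/4$ and $1/10$. We take $\gamma=1$ as the default.

The placebo analysis of AS is a special case: move the adoption dates earlier and check whether the set for the placebo effects contains zero.

**Remark 2.1 (Computation).** Each draw in (2.2) is a univariate root count between $0$ and $D$. Take $D^2\log(1/\beta)/(2\delta^2)$ draws and add $\delta$ to their average. By Hoeffding's inequality, the result is at least $R_n$ except with probability $\beta$. Using it in place of $R_n$ therefore costs at most $\beta$ in coverage per look. For a fixed threshold and accuracy, the number of draws is polynomial in $J$ and $T$. The threshold is exponentially small in $1/\gamma$, so small $\gamma$ is expensive.

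## 3 Theoretical Analysis

We first establish coverage for an arbitrary polynomial restriction. We then compare the sets with those of an oracle and show what cannot be improved.

### 3.1 Coverage

In this subsection $X_n$ is the average of $n$ independent $N(m,\Sigma)$ vectors in $\mathbb R^p$, with $\Sigma$ known and positive definite. The polynomial $f$ on $\mathbb C^p$ is nonconstant, and $R_n,S_n$ are given by (2.2) and (2.3).

Let $\nu=\Delta\log|f|$, where $\Delta$ is the Laplacian on $\mathbb C^p=\mathbb R^{2p}$. This is a positive measure on the zero set of $f$. Let $k_{a,b}$ be the density of a vector with independent real part $N(0,aI)$ and imaginary part $N(0,bI)$, and put $h_{a,b}=k_{a,b}*\nu$. Lemma A.1 shows that, once $\Sigma$ is normalized to $I$, the root count is a multiple of $h_{a,b}(X_n)$.

**Proposition 3.1.** *For all $p$, $f$ and $a,b>0$,*
$$\Delta\log h_{a,b}\ge-\frac1a-\frac1b .$$

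For a general positive measure the right side must be multiplied by $p$. Removing that factor gives our main result.

**Theorem 3.1 (All sample sizes).** *If $f(m)=0$, then for every $N>0$ and $\alpha\in(0,1)$,*
$$\mathbb P\big\{S_n(1+n/N)\ge c_n\ \text{for some }n\ge1\big\}\le\alpha .$$
*If $f$ is also real and affine, this probability tends to $\alpha$ as $N\to\infty$.*

Under frequent monitoring, linear restrictions are thus least favorable among all polynomial restrictions. Nothing similar holds for the usual distance statistic. For example, with $f(m)=m^\top m-1$, $\Sigma=I$ and $n=1$, the squared distance from the data to the null is about $p$.

**Theorem 3.2 (One sample size).** *If $f(m)=0$, then for every $n$, $\gamma>0$ and $\alpha\le0.2$,*
$$\mathbb P\{S_n(\gamma)\ge c(\gamma)\}\le\alpha .$$

Combining these theorems with Proposition 2.1 gives the following.

**Corollary 3.1.** *Under Assumptions 2.1 and 2.2, at every parameter value,*
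$$\mathbb P\{\tau\in\mathrm{CS}^{\rm seq}_n\text{ for all }n\}\ge1-\alpha .$$
*If $\alpha\le0.2$, then also $\mathbb P\{\tau\in\mathrm{CS}^{\rm fix}_n\}\ge1-\alpha$ for each $n$.*

The researcher may stop whenever she likes, including when the factors first appear strong.

### 3.2 Root counting vs. the oracle

Let $L^\circ=C_dLC_1$ be the demeaned interactive component. Let $M_1$ project off $d$ and the columns of $L^\circ$. Let $M_2$ project off the constant vector and the rows of $L^\circ$. Put $\mathcal MA=M_1AM_2$ and $\mathcal K=(\mathcal MV\mathcal M)^+$, and let $\mathcal T$ set the entries outside $\mathcal D$ to zero. The oracle is
$$\hat U^{\rm or}=(\mathcal{TKT})^{-1}\mathcal{TK}X_n,\qquad \hat\tau^{\rm or}=\langle w,\hat U^{\rm or}\rangle=\langle\Gamma,X_n\rangle,\qquad\Gamma=\mathcal K(\mathcal{TKT})^{-1}w,$$
with the inverse taken on matrices supported on $\mathcal D$. For $V=I$ this is the oracle OLS estimator of AS, by the Frisch–Waugh–Lovell theorem. For $V=\Sigma$ it is the corresponding GLS estimator. Write $\mathrm{se}^2=\langle\Gamma,\Sigma\Gamma\rangle/n$ and $Z_n(\tau_0)=(\hat\tau^{\rm or}-\tau_0)/\mathrm{se}$.

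**Assumption 3.1 (Regular Oracle).** $L^\circ$ has rank $r$, and for some $\kappa\in(0,1]$:

1. $\langle A,\mathcal MA\rangle\ge\kappa\|A\|_F^2$ for every real $A$ supported on $\mathcal D$;
2. the eigenvalues of $\Sigma$ and $V$ lie in $[\kappa,1/\kappa]$.

Part 1 says that the oracle OLS estimator of $U$ has covariance at most $I/(\kappa n)$ when $\Sigma=I$. It corresponds to the bounded-variance condition of AS. We measure the weakest factor by
$$s=\sqrt n\,\sigma_r(L^\circ),\qquad\rho=\sqrt{J+T}/s .$$
The other factors can be arbitrarily stronger.

**Theorem 3.3.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold and $0<\gamma\le\bar\gamma$. There are constants $C,\rho_0>0$, depending only on $(r,\kappa,\bar\gamma)$, such that $\rho\le\rho_0$ implies*
$$\mathbb E\sup_{\tau_0\in\mathbb R}\Big|e^{-S_n(\tau_0,\gamma)/2\gamma}-e^{-Z_n(\tau_0)^2/2\gamma}\Big|\le C\rho/\gamma .$$

Say that a set *matches* $\hat\tau^{\rm or}\pm x\cdot\mathrm{se}$ if it contains, and is contained in, intervals of the form $\hat\tau^{\rm or}\pm(x+o_p(1))\,\mathrm{se}$.

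**Corollary 3.2.** *Consider a sequence of panels satisfying these assumptions, with $r,\kappa,\alpha$ fixed and $\rho\to0$. The dimensions $J$ and $T$ may grow.*

1. *If $n/N$ is bounded away from zero and infinity, $\mathrm{CS}^{\rm seq}_n$ matches $\hat\tau^{\rm or}\pm\sqrt{c_n}\,\mathrm{se}$.*
2. *If $\gamma$ is fixed, $\mathrm{CS}^{\rm fix}_n$ matches $\hat\tau^{\rm or}\pm\sqrt{c(\gamma)}\,\mathrm{se}$.*
3. *If $\gamma\to0$ and $\gamma\log(1/\rho)\to\infty$, $\mathrm{CS}^{\rm fix}_n$ matches $\hat\tau^{\rm or}\pm z\,\mathrm{se}$.*

The interval in part 1 is the oracle's own confidence sequence, and obtaining it requires no knowledge of $\rho$. In part 3, $\gamma=1/\log\log n$ works whenever $\rho$ decays like a power of $n$. For fixed $J$ and $T$, the condition $\rho\to0$ is the counterpart of the factor-strength condition of AS. Here it affects only the length of the sets.

### 3.3 Efficiency

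AS anticipate that GLS is the right benchmark under nonspherical errors. The next result confirms this in the Gaussian model, including in growing panels.

**Proposition 3.2.** *In the setting of Corollary 3.2, let $V=\Sigma$. Suppose $\ell$ satisfies $\mathbb P\{\ell\le\tau\}\ge1-\alpha/2$ at every parameter value in Assumption 2.1. Then for each fixed $x>0$,*
$$\mathbb P\{\ell>\tau-x\,\mathrm{se}\}\le\Phi(x-z)+o(1).$$

The lower endpoint in part 3 of Corollary 3.2 attains this bound. The same holds for upper endpoints by symmetry.

The strength condition is also of the right order. The following argument is in the tradition of Dufour (1997) and Y. Zhu (2019).

**Proposition 3.3.** *Let $r=n=1$, $d_j=1$ and $\Sigma=I$. Let $J,T$ be multiples of four, with $|\mathcal C|=J/2$ and $|\mathcal P|=T/2$. Suppose $\mathrm{CS}$ has coverage at least $1-\alpha$ at every parameter value. For every $\tau_0\in\mathbb R$ and $0<\delta\le1/2$, there is a parameter value with $\tau=0$, $\kappa=1/4$ and $s=\delta(JT)^{1/4}$ at which*
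$$\mathbb P\{\tau_0\in\mathrm{CS}\}\ge1-\alpha-\delta^2 .$$

When $J$ and $T$ are comparable and $s$ is a small multiple of $\sqrt{J+T}$, no valid procedure can reliably exclude even very distant values.

## 4 Estimated covariance

For a fixed panel size, the guarantees carry over asymptotically to non-Gaussian batches.

**Proposition 4.1.** *Fix the design, $r$, $V$, $\gamma$, $\alpha\le0.2$ and $\delta\in(0,1)$. Consider all i.i.d. batch distributions that satisfy Assumption 2.1, have covariance eigenvalues in $[\delta,1/\delta]$, and have centered fourth moments at most $1/\delta$. In (2.2), replace $\Sigma$ by the sample covariance of the first $n$ batches. Then, with infima over this class,*
$$\liminf_{n\to\infty}\ \inf\ \mathbb P\{\tau\in\mathrm{CS}^{\rm fix}_n\}\ge1-\alpha,$$
$$\liminf_{N\to\infty}\ \inf\ \mathbb P\{\tau\in\mathrm{CS}^{\rm seq}_n\text{ for all }n\in[\delta N,N/\delta]\}\ge1-\alpha .$$

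The class places no restriction on the cohort-level factors, so it includes the whole transition that AS leave open.

## 5 Conclusion

An expected count of complex roots extends the Wald statistic to any polynomial restriction on a Gaussian mean with known covariance. It can be monitored with a boundary that is sharp for linear restrictions. Applied to a version of Sequential SDiD, it gives confidence sets that are valid for up to $r$ factors of any strength. Under the conditions of Corollary 3.2, the sets match the oracle's. Their length at intermediate factor strengths remains open, as does monitoring over new calendar periods.

## A Proofs

### A.1 Root counts and the heat flow

In Sections A.1 and A.2, a linear change of variables lets us take $\Sigma=I$. A standard complex Gaussian vector $G$ has independent $N(0,I)$ real and imaginary parts.

The function $\varphi=\log|f|$ is plurisubharmonic and defines a tempered distribution. Hence $\nu=\Delta\varphi$ is a positive measure of polynomial growth, and
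$$4\,\partial_j\bar\partial_l\varphi=A_{jl}\,\nu\tag{A.1}$$
for a field $A(\xi)$ of Hermitian positive semidefinite matrices with trace one. Since $f$ has zeros, $\nu\ne0$, and $h=h_{a,b}$ is smooth and positive. Writing its argument as $x+iy$, we have $\partial_ah=\frac12\Delta_xh$ and $\partial_bh=\frac12\Delta_yh$.

**Lemma A.1.** *For $\xi\in\mathbb C^p$ and $a>0$,*
$$\mathbb E\,\#\{\zeta:|\zeta|^2<a,\ f(\xi+\zeta G)=0\}=a\,h_{a,a}(\xi).$$
*This is at most $\deg f$, and at least one if $f(\xi)=0$. Moreover, $R_n(\gamma)=a\,h_{a,a+1/n}(X_n)$ with $a=\gamma/n$.*

*Proof.* Call the expected count $N(a)$, and put $u(a)=\mathbb E\varphi(\xi+\sqrt aG)$. Almost surely $f$ does not vanish identically on the line. The law of $G$ is invariant under multiplication by unit complex numbers, so Jensen's formula gives
$$u(a_2)-u(a_1)=\int_{a_1}^{a_2}\frac{N(a)}{2a}\,da .$$
The heat equation gives $u'(a)=\frac12h_{a,a}(\xi)$. Thus $N(a)=ah_{a,a}(\xi)$ for almost every $a$. Equality holds everywhere because the left side is monotone and the right side is continuous.

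The two bounds follow from the definition of the count. The last claim follows by setting $\xi=X_n+iW_0/\sqrt n$ and averaging over $W_0$. ∎

**Proof of Proposition 3.1.** Write $k=k_{a,b}$ and $g_j=\frac12(x_j/a+iy_j/b)$. Then
$$\bar\partial_jk=-g_jk,\qquad\partial_l\bar\partial_jk=\Big\{g_j\bar g_l-\tfrac14\Big(\frac1a+\frac1b\Big)\mathbf 1\{j=l\}\Big\}k .$$
Derivatives commute, so $\bar\partial_l\Delta\varphi=4\sum_j\bar\partial_j(\partial_j\bar\partial_l\varphi)$. Convolve with $k$ and use (A.1). With $g$ and $k$ evaluated at the argument of $h$ minus $\xi$, this gives
$$\bar\partial_lh=-\int\sum_jg_jA_{jl}\,k\,d\nu(\xi).$$
Applying $\partial_l$, summing over $l$ and using $\operatorname{tr}A=1$, we get
$$\tfrac14\Delta h=\int g^\top A\bar g\,k\,d\nu-\tfrac14\Big(\frac1a+\frac1b\Big)h .$$
Since $A^2\preceq A$, we have $|g^\top A|^2\le g^\top A\bar g$. By the Cauchy–Schwarz inequality,
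$$\tfrac14|\nabla h|^2=\sum_l|\bar\partial_lh|^2\le h\int g^\top A\bar g\,k\,d\nu .$$
Therefore $\Delta h/h-|\nabla h|^2/h^2\ge-1/a-1/b$. ∎

**Proof of Theorem 3.1.** The covariance of $X_n$ and $X_l$ is $\min(1/n,1/l)I$. We may therefore take $X_n=B_{1/n}$ for a Brownian motion $B$ started at $m$.

Put $u_0=1/N$, $a=u_0+u$ and $b=u_0+2u$. For real $x$, define
$$M(u,x)=\frac{\sqrt{u_0}}{a\sqrt b\;h_{a,b}(x)},\qquad\mathcal L=\partial_u+\tfrac12\Delta_x .$$
The heat equations give $\mathcal Lh=\frac12\Delta_xh+\Delta_yh+\frac12\Delta_xh=\Delta h$. By Proposition 3.1,
$$h\,\mathcal L\frac1h=-\frac{\Delta h}h+\frac{|\nabla_xh|^2}{h^2}\le\frac1a+\frac1b=\partial_u\log(a\sqrt b).$$
Hence $\mathcal LM\le0$. By Itô's formula, $M_u=M(u,B_u)$ is a nonnegative local supermartingale, and so a supermartingale. Since $f(m)=0$, Lemma A.1 gives $M_0\le1$. Ville's inequality yields $\mathbb P\{\sup_uM_u\ge1/\alpha\}\le\alpha$.

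At $u=1/n$, Lemma A.1 gives
$$M_{1/n}=\frac{\sqrt{n/(n+2N)}}{R_n(1+n/N)}=\sqrt{\frac n{n+N}}\,\exp\Big\{\frac{S_n(1+n/N)}{2(1+n/N)}\Big\}.$$
This is at least $1/\alpha$ exactly when $S_n(1+n/N)\ge c_n$.

If $f$ is real and affine, then $M_u=\sqrt{u_0/a}\,\exp(\tilde B_u^2/2a)$ for a scalar Brownian motion $\tilde B$. This is a continuous martingale that starts at one and tends to zero, so its supremum exceeds $1/\alpha$ with probability exactly $\alpha$. After rescaling time by $N$, the law of $M$ is free of $N$. The monitoring times become $N/n$, and they fill $(0,\infty)$ densely as $N\to\infty$. ∎

### A.2 One sample size

We use two published results.

* **Klartag (2018, Theorem 3.3, with one equation).** Let $f$ be holomorphic on $\mathbb C^p$, with $f(0)=0$ and $0$ a regular value. Then $G$ has the law of $\xi+\zeta v$. Here $(\xi,v)$ is random with $f(\xi)=0$ and $|v|\le1$, and $\zeta$ is an independent standard complex Gaussian scalar.
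* **Székely and Bakirov (2003).** Let $c_l\ge0$ with $\sum c_l\le1$, and let $N_l$ be independent standard normals. Then $\mathbb P\{\sum c_lN_l^2>x\}\le\mathbb P\{\chi_1^2>x\}$ for $x\ge1.54$.

The first result extends to any nonconstant polynomial with $f(0)=0$. By Sard's theorem and the open mapping theorem, choose $x_l\to0$ such that $f(x_l)$ is a regular value, and apply the result to $f(\cdot+x_l)-f(x_l)$. The pairs $(\xi_l,v_l)$ are tight because $\mathbb E|\xi_l|^2\le2p$. Any weak limit has the required properties.

**Proof of Theorem 3.2.** Translate and rescale so that $m=0$ and $n=1$. Put $a=\gamma$ and $b=1+\gamma$.

1. *A lower bound on $\nu$.* Applying the decomposition to $f(\sqrt b\,\cdot)$, we obtain a vector $\Xi=\xi+\sqrt b\,\zeta v$ with density $k_{b,b}$ and $f(\xi)=0$. Since $f(\Xi)\ne0$ almost surely, $v\ne0$ and $f$ is not identically zero on the line $\xi+\mathbb Cv$.

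   The smooth function $\varphi_\epsilon=\frac12\log(|f|^2+\epsilon)$ is plurisubharmonic. Its full Laplacian therefore dominates its Laplacian along any complex line:
$$\Delta\varphi_\epsilon(\Xi)\ge(b|v|^2)^{-1}\Delta_\zeta\,\varphi_\epsilon(\xi+\sqrt b\,\zeta v)\ge0 .$$
   As $\epsilon\to0$, the measures $\Delta_\zeta\varphi_\epsilon$ converge to a measure with an atom of size at least $2\pi$ at $\zeta=0$. The density of $\zeta$ there is $1/2\pi$. For continuous, compactly supported $\chi\ge0$, multiply by $\chi(\Xi)$, take expectations and use Fatou's lemma:
$$\int\chi\,k_{b,b}\,d\nu\ge\mathbb E\frac{\chi(\xi)}{b|v|^2}.\tag{A.2}$$
   Monotone convergence extends this to all continuous $\chi\ge0$.

2. *A conditional expectation.* Given $(\xi,v,\zeta)$, draw $X$ from the density $p(\cdot\mid\Xi)$ of $N(\operatorname{Re}\Xi/b,\,(a/b)I)$. Then $X$ has the standard normal density $p$, like the data. Given $X=x$, the density of $\Xi$ is $k_{a,b}(\cdot-x)$. By Bayes' rule,
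$$k_{a,b}(\cdot-x)=k_{b,b}(\cdot)\,p(x\mid\cdot)/p(x).$$
   Apply (A.2) with $\chi=p(x\mid\cdot)/p(x)$. Writing $\tilde p(\cdot\mid\xi,v)$ for the density of $X$ given $(\xi,v)$ alone, we get
$$h_{a,b}(X)\ge\mathbb E\Big[\frac{p(X\mid\xi)}{b|v|^2\,\tilde p(X\mid\xi,v)}\,\Big|\,X\Big].$$

   The covariance $\Omega$ of $\operatorname{Re}(\zeta v)$ has at most two nonzero eigenvalues $c_1,c_2$, with $c_1+c_2=|v|^2$. The density $\tilde p$ is that of $N(\operatorname{Re}\xi/b,\,(aI+\Omega)/b)$. Let $N_1,N_2$ be the standardized coordinates of $X$ along the two eigenvectors. They are independent standard normals given $(\xi,v)$. (If $p=1$, take $c_2=0$.) With $\Lambda=c_1N_1^2+c_2N_2^2$,
$$\frac{p(X\mid\xi)}{\tilde p(X\mid\xi,v)}=\sqrt{(1+c_1/a)(1+c_2/a)}\;e^{-\Lambda/2a}\ge\sqrt{1+|v|^2/a}\;e^{-\Lambda/2a}.$$
   Because $|v|\le1$, we have $\sqrt{(a+|v|^2)/(a+1)}\ge|v|^2$. With Lemma A.1, this gives
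$$e^{-S_n/2\gamma}=\sqrt{ab}\,h_{a,b}(X)\ge\mathbb E[e^{-\Lambda/2\gamma}\mid X].$$

3. *The critical value.* The function $\phi(y)=(e^{-z^2/2\gamma}-y)_+$ is convex and nonincreasing. The map $x\mapsto\phi(e^{-x/2\gamma})$ is nondecreasing and vanishes for $x\le z^2$, and $z^2>1.54$. Jensen's inequality and the Székely–Bakirov bound give
$$\mathbb E\phi(e^{-S_n/2\gamma})\le\mathbb E\phi(e^{-\Lambda/2\gamma})\le\mathbb E\phi(e^{-\chi_1^2/2\gamma})=\alpha\,\phi(e^{-c(\gamma)/2\gamma}).$$
   By Markov's inequality, for every $c>z^2$,
$$\mathbb P\{S_n\ge c\}\le\alpha\,\phi(e^{-c(\gamma)/2\gamma})/\phi(e^{-c/2\gamma}).\tag{A.3}$$
   Take $c=c(\gamma)$. ∎

### A.3 Sequential SDiD

Put $\hat{\mathcal H}=I+\hat{\mathcal M}(V-I)$ and $\hat{\mathcal K}=\hat{\mathcal H}^{-1}\hat{\mathcal M}$. When the inverses exist, (2.1) has the unique solution $\hat U=(\mathcal T\hat{\mathcal K}\mathcal T)^{-1}\mathcal T\hat{\mathcal K}X$.

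The operator $\mathcal H=I+\mathcal M(V-I)$ is block triangular with respect to the range and kernel of $\mathcal M$. Its diagonal blocks are $\mathcal MV\mathcal M$ and $I$. It is therefore invertible, and $\mathcal H^{-1}\mathcal M=\mathcal K$.

**Proof of Proposition 2.1.** Call a parameter value regular if $\{\theta_j\}_{j\in\mathcal C}$ and $\{\psi_t\}_{t\in\mathcal P}$ both affinely span $\mathbb R^r$. Such values are dense.

At a regular value, $m^{\rm pre}$ and $m^{\rm con}$ have rank $r$ and span the column and row spaces of $L^\circ$. Hence $\hat{\mathcal M}=\mathcal M$ at $X=m$. No nonzero vector in $\ker M_1$ vanishes on $\mathcal C$, so $M_1$ is positive definite on the treated rows. Likewise $M_2$ is positive definite on the post-periods. Thus $\mathcal{TKT}$ is invertible, and $\mathcal KL=0$ gives $F(m)=\tau$.

The numerator and denominator of $\mathsf A$ have degree $2qr$. Clearing denominators in (2.1) and using Cramer's rule gives the degree bound. The identity $P(m)=\tau Q(m)$ holds at regular values, and by continuity at all values. As $\tau$ can be any number, $F$ is not constant.

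Now let $V=I$. Then (2.1) says that $\hat M_1(X-\hat U)\hat M_2$ vanishes on $\mathcal D$. Define
$$\epsilon_{jt}=(e_j-\omega^{(j)})^\top(X-\hat U)(e_t-\lambda^{(t)}).$$
Undoing the elimination writes entry $(j,t)$ of $\hat M_1(X-\hat U)\hat M_2$ as a combination of the $\epsilon_{j't'}$ with $j'\le j$ and $t'\ge t$. The coefficient on $\epsilon_{jt}$ is nonzero, and all these cells are treated whenever $(j,t)$ is. So (2.1) is equivalent to $\epsilon_{jt}=0$ on $\mathcal D$. Algorithm 1 solves these equations one at a time. ∎

**Lemma A.2.** *Let $B_0$ be real, with $p$ rows, rank $r$ and $\sigma_r(B_0)\ge\sigma>0$. Let $4^q\ge4p$. For complex $E$ with $\|E\|\le\sigma/32$, the denominator of $\mathsf A(B_0+E)$ is nonzero, and for an absolute constant $C$,*
$$\|\mathsf A(B_0+E)-\mathsf A(B_0)\|_F\le C\sqrt r\,\|E\|/\sigma,\qquad\|\mathsf A(B_0+E)B_0\|\le C\|E\| .$$

*Proof.* Put $B=B_0+E$, $\Psi=BB^\top$ and $\mathbf B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$. At $E=0$, $\mathbf B$ is real symmetric and has no nonzero eigenvalue in $(-\sigma,\sigma)$. A Neumann series gives $\|(v-\mathbf B)^{-1}\|\le11/\sigma$ for $\sigma/8\le|v|\le\sigma/2$, with the better bound $3/\sigma$ on $|v|=\sigma/2$.

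Let $\Pi$ be the spectral projector of $\mathbf B$ for the disc $|v|<\sigma/8$. By the resolvent identity, it is within $11/32$ of its value at $E=0$. Integrate $v^l(v-\mathbf B)^{-1}$ over the inner circle and $v^{-l}(v-\mathbf B)^{-1}$ over the outer circle. This gives
$$\|\mathbf B^l\Pi\|\le2(\sigma/8)^l\quad(l\ge0),\qquad\|\mathbf B^{-l}(I-\Pi)\|\le2(\sigma/2)^{-l}\quad(l\ge1),\tag{A.4}$$
with inverses taken on the range of $I-\Pi$.

The matrix $\Pi$ is also a spectral projector of $\mathbf B^2$, so it is block diagonal. Its first block $\Pi_1$ is within $11/32$ of $\mathsf A(B_0)$. Hence $I-\Pi_1$ has rank $r$, and $\|\Pi_1-\mathsf A(B_0)\|_F\le\sqrt{2r}$. So $\Psi$ has $r$ eigenvalues $\lambda_1,\dots,\lambda_r$ of modulus above $(\sigma/2)^2$, and the others have modulus below $(\sigma/8)^2$.

Let $|x|=(\sigma/4)^{-2q}$, and put $A_1=x\Psi^q\Pi_1$ and $A_2=x^{-1}\Psi^{-q}(I-\Pi_1)$. By (A.4),
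$$\|A_1\|,\|A_2\|\le2\cdot4^{-q},\qquad\|\Pi_1B\|\le\sigma/4,\qquad\|A_2B\|\le\sigma4^{-q}.$$
Also
$$(I+x\Psi^q)^{-1}=(I+A_1)^{-1}\Pi_1+(I+A_2)^{-1}A_2 .$$
This matrix is within $C4^{-q}$ of $\Pi_1$, and its product with $B$ has norm at most $C\sigma$.

Next define
$$\pi(x)=\frac{\det(I+x\Psi^q)}{x^r\prod_{l\le r}\lambda_l^q}=\prod_{l\le r}(1+x^{-1}\lambda_l^{-q})\prod_{l>r}(1+x\lambda_l^q).$$
It satisfies $|\pi(x)-1|\le\exp(p4^{-q})-1<1/3$. By Cauchy's coefficient formula, the denominator of $\mathsf A(B)$ is nonzero and
$$\mathsf A(B)=\operatorname{avg}\{\pi(x)(I+x\Psi^q)^{-1}\}/\operatorname{avg}\pi(x),$$
with averages over the circle.

It follows that $\|\mathsf A(B)-\mathsf A(B_0)\|_F\le C\sqrt p\,4^{-q}+\sqrt{2r}\le C\sqrt r$ and $\|\mathsf A(B)B_0\|\le C\sigma$. Both matrices are holomorphic in $E$ and vanish at $E=0$. The Schwarz lemma along complex lines through zero gives the result. ∎

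Since $F$ is homogeneous of degree one, in the rest of this subsection and in Section A.4 we rescale by $\sqrt n$ and take $n=1$. Constants depend only on $(r,\kappa,\bar\gamma)$. Under Assumption 3.1, the operators $\mathcal H^{-1}$, $\mathcal K$ and $(\mathcal{TKT})^{-1}$ are bounded for the Frobenius norm. So is
$$\mathcal B=\{I-(V-I)\mathcal K\}\{I-(\mathcal{TKT})^{-1}\mathcal{TK}\}.$$
Since $\mathcal T\Gamma=w$, the quantities $\mathrm{se}$ and $\|w\|_F$ are comparable. Define
$$[E]=\max\{\|(I-\mathcal T)E\|,\ \|\mathcal B(I-\mathcal T)E\|\},\qquad\mathrm{Rem}(E)=F(m+E)-\tau-\langle\Gamma,E\rangle .$$
The seminorm $[E]$ is at most $C\|E\|_F$. Adding a matrix $A$ supported on $\mathcal D$ raises both $F$ and $\langle\Gamma,\cdot\rangle$ by $\langle w,A\rangle$. So $[E]$ and $\mathrm{Rem}(E)$ depend only on the untreated entries of $E$.

**Lemma A.3.** *There is $c_0>0$ such that, for complex $E$ with $[E]\le c_0s$, we have $Q(m+E)\ne0$ and $|\mathrm{Rem}(E)|\le C\,\mathrm{se}\,[E]^2/s$.*

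*Proof.* We may assume $\mathcal TE=0$.

1. *The blocks are strong.* Apply part 1 of Assumption 3.1 to matrices supported on the first row. This shows $x^\top M_2x\ge\kappa|x|^2$ for $x$ supported on the post-periods. Equivalently, $|y_{\mathcal P}|^2\ge\kappa|y|^2$ for $y\in\ker M_2$. For $y$ in the row space of $L^\circ$, which is orthogonal to constants,
$$|C_1y_{\mathcal P}|^2=\min_c|(y-c1)_{\mathcal P}|^2\ge\kappa|y|^2 .$$
   Hence $L^{\rm pre}$ has the same column space as $L^\circ$, and $\sigma_r(L^{\rm pre})\ge\sqrt\kappa\,s$. Also $\|AL^\circ\|\le\kappa^{-1/2}\|AL^{\rm pre}\|$ for every $A$. Matrices supported on the last column give the analogous statements for $L^{\rm con}$.

2. *Perturbation of $\hat{\mathcal M}$.* For small $c_0$, Lemma A.2 gives $\|\hat M_i-M_i\|_F\le C\|E\|/s$ and $\|\hat M_1L^\circ\|\le C\|E\|$. Therefore, for every matrix $A$,
$$\|(\hat{\mathcal M}-\mathcal M)A\|_F\le C\|E\|\,\|A\|/s .\tag{A.5}$$
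   Since $\mathcal ML=0$ and $L^\circ M_2=0$,
$$\|(\hat{\mathcal M}-\mathcal M)L\|_F=\|\hat M_1L^\circ(\hat M_2-M_2)\|_F\le C\|E\|^2/s .\tag{A.6}$$

3. *The remainder.* By (A.5), $\hat{\mathcal H}$ and $\mathcal T\hat{\mathcal K}\mathcal T$ have bounded inverses for small $c_0$. So the determinant of (2.1), after clearing denominators, is nonzero. It depends only on untreated entries and is divisible by $Q$, so $Q\ne0$.

   Direct multiplication shows that $\hat{\mathcal H}(\hat{\mathcal K}-\mathcal K)=(\hat{\mathcal M}-\mathcal M)\{I-(V-I)\mathcal K\}$. At $X=m+E$ we have $\mathcal{TK}(X-\hat U^{\rm or})=0$ and $\{I-(V-I)\mathcal K\}(X-\hat U^{\rm or})=L+\mathcal BE$. Thus
$$\hat U-\hat U^{\rm or}=(\mathcal T\hat{\mathcal K}\mathcal T)^{-1}\mathcal T\hat{\mathcal H}^{-1}(\hat{\mathcal M}-\mathcal M)(L+\mathcal BE).$$
   Take the inner product with $w$ and apply (A.5) and (A.6). ∎

**Proof of Theorem 3.3.** Put $E=X_1-m$, $G=W_1+iW_2$ and $E_\zeta=E+iW_0+\zeta G$. Let $r_0=\max(1,\sqrt{\bar\gamma})$.

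1. *A good event.* A centered Gaussian $J\times T$ matrix with covariance at most $CI$ has expected operator norm at most $C\sqrt{J+T}$. Gaussian concentration gives $\mathbb E[E_\zeta]^2\le C(J+T)$ for $|\zeta|\le10r_0$. For small $\rho_0$, it also shows that
$$\mathcal G=\{[E]+[W_0]+10r_0[G]\le c_0s/4\}$$
   fails with probability at most $Ce^{-s^2/C}$. Since $D$ is polynomial in $J+T$ and $s^2=(J+T)/\rho^2$, we get $D\,\mathbb P(\mathcal G^c)\le C\rho$.

2. *The remainder is small.* Let $\chi$ be a Lipschitz cutoff equal to one on $[0,1]$ and zero beyond 2. Put $\widetilde{\mathrm{Rem}}(A)=\mathrm{Rem}(A)\,\chi(4[A]/c_0s)$. By Lemma A.3 and Cauchy's estimate, its gradient at $A$ has Frobenius norm at most $C\,\mathrm{se}\,[A]/s$.

   For fixed $\zeta$, the law of $E_\zeta$ is invariant under multiplication by unit complex numbers, and so is the cutoff. The mean value property and $\mathrm{Rem}(0)=0$ give $\mathbb E\,\widetilde{\mathrm{Rem}}(E_\zeta)=0$. The Gaussian Poincaré inequality then gives
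$$\mathbb E|\widetilde{\mathrm{Rem}}(E_\zeta)|^2\le C\,\mathrm{se}^2\rho^2\qquad(|\zeta|\le10r_0).$$
   On $\mathcal G$, let $\delta=\max_{|\zeta|\le5r_0}|\mathrm{Rem}(E_\zeta)|/\mathrm{se}$. By Cauchy's formula, this maximum is at most twice the average over $|\zeta|=10r_0$. Hence $\mathbb E[\delta\mathbf 1_{\mathcal G}]\le C\rho$.

3. *Comparing counts.* On $\mathcal G$, the roots in (2.2) are the zeros of
$$g(\zeta)=\frac{F(m+E_\zeta)-\tau_0}{\mathrm{se}}=g_0+\zeta g_1+\frac{\mathrm{Rem}(E_\zeta)}{\mathrm{se}},$$
   where $g_0=Z_n(\tau_0)+i\langle\Gamma,W_0\rangle/\mathrm{se}$ and $g_1=\langle\Gamma,G\rangle/\mathrm{se}$. By Rouché's theorem, $g$ and $g_0+\zeta g_1$ have equally many zeros in $|\zeta|^2<\gamma$, except on the event
$$\mathcal F=\big\{\,\big||g_0|-\sqrt\gamma\,|g_1|\big|\le\delta\big\}.$$

   Suppose $g$ has $k\ge1$ zeros in $|\zeta|<r_0$. Dividing them out and using the maximum principle gives
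$$r_0|g'(0)|\le\max_{|\zeta|\le r_0}|g|\le2^{-k}\max_{|\zeta|\le5r_0}|g|\le2^{-k}(6r_0|g_1|+2\delta).$$
   Also $|g_1-g'(0)|\le\delta/5r_0$. Hence $2^k\le6+4\delta/|g'(0)|$, and so $k\le3+\delta/|g'(0)|$. The two counts therefore differ by at most $3\cdot\mathbf 1_{\mathcal F}+\delta/|g'(0)|$.

4. *Averaging.* Condition on $E$, $W_0$ and the untreated entries of $G$. This fixes $\mathcal G$, $\delta$, $g_0$ and $g'(0)-g_1$. The real and imaginary parts of $g_1$ remain independent Gaussians, with a common variance of at least $\kappa\|w\|_F^2/\mathrm{se}^2\ge1/C$. So $g_1$ and $|g_1|$ have bounded conditional densities.

   It follows that $\mathcal F$ has conditional probability at most $C\delta/\sqrt\gamma$, and $1/|g'(0)|$ has conditional mean at most $C$. Using the affine calculation in Section 2.3,
$$\Big|R_n(\gamma)-(1+1/\gamma)^{-1/2}e^{-Z_n(\tau_0)^2/2\gamma}\Big|\le\mathbb E^*\big[C\delta\mathbf 1_{\mathcal G}/\sqrt\gamma+D\mathbf 1_{\mathcal G^c}\big].$$
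   The right side does not depend on $\tau_0$. Multiply by $\sqrt{1+1/\gamma}$, take expectations, and use steps 1 and 2. ∎

**Proof of Corollary 3.2.** In each case $\gamma$ and the threshold $c$ are bounded, and $(\rho/\gamma)e^{c/2\gamma}\to0$. By Theorem 3.3, uniformly in $\tau_0$,
$$e^{-S_n/2\gamma}=e^{-Z_n^2/2\gamma}+o_p(e^{-c/2\gamma}).$$
So $\{S_n<c\}$ lies between two sets of the form $\{Z_n^2<c+o_p(1)\}$. ∎

### A.4 Lower bounds

**Proof of Proposition 3.2.** Let $u=(\mathcal{TKT})^{-1}w$, so that $\Gamma=\mathcal Ku$. With $V=\Sigma$, we have $\mathcal M\Sigma\Gamma=\mathcal Mu$. Hence $\Sigma\Gamma=u+A$, where $\mathcal MA=0$ and $\|A\|_F\le C\,\mathrm{se}$. Also $\mathrm{se}^2=\langle\Gamma,u\rangle=\langle w,u\rangle$.

Consider
$$m-x\Sigma\Gamma/\mathrm{se}=(L-xA/\mathrm{se})+(U-xu/\mathrm{se}).$$
The second term has target value $\tau-x\,\mathrm{se}$. In the singular bases of $L^\circ$, the demeaned first term has the form
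$$\begin{pmatrix}\Lambda+A_{11}&A_{12}\\A_{21}&0\end{pmatrix},\qquad\sigma_r(\Lambda)=s,\quad\|A_{il}\|_F\le Cx .$$
Inserting $A_{21}(\Lambda+A_{11})^{-1}A_{12}$ in the zero block restores rank $r$. This changes the matrix by $O(1/s)$ in Frobenius norm.

So the model contains a point with target $\tau-x\,\mathrm{se}$ at Mahalanobis distance $x+o(1)$ from $m$. At that point, the event $\{\ell>\tau-x\,\mathrm{se}\}$ has probability at most $\alpha/2$. The Neyman–Pearson lemma gives the bound. ∎

**Proof of Proposition 3.3.** The mean $m=0$ is compatible with every target value: take $L=-U$ supported on one treated cell where $w\ne0$. Hence $\mathbb P_0\{\tau_0\in\mathrm{CS}\}\ge1-\alpha$.

Now take $U=0$ and $L=s\,uv^\top$. Let the consecutive pairs of coordinates of $u$ be $\pm(1,-1)/\sqrt J$, and those of $v$ be $\pm(1,-1)/\sqrt T$, with independent fair signs. Then $M_1\succeq I/2$ on the treated rows and $M_2\succeq I/2$ on the post-periods, so we can take $\kappa=1/4$.

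For an independent copy $(u',v')$, the variables $u^\top u'$ and $v^\top v'$ are sub-Gaussian with variance proxies $2/J$ and $2/T$. The $\chi^2$ divergence of the mixture from $\mathbb P_0$ is therefore
$$\mathbb E\exp\{s^2(u^\top u')(v^\top v')\}-1\le\mathbb E\exp\{s^4(v^\top v')^2/J\}-1\le(1-4\delta^4)^{-1/2}-1\le4\delta^4 .$$
The total variation distance is at most $\delta^2$, so some choice of signs has the stated property. ∎

### A.5 Estimated covariance

**Proof of Proposition 4.1.** In standardized coordinates, the count is a function $R_f(x,\Sigma,\gamma)$ of $x=\sqrt n(X_n-m)$, for some polynomial $f$ of degree at most $D$. We first show that it is uniformly continuous in $(x,\Sigma)$. The continuity is uniform over such $f$, over $\gamma$ in a compact subset of $(0,\infty)$, and over well-conditioned $\Sigma$.

After an affine change of variables, it suffices to compare $(0,I)$ with a pair $(x',\Sigma')$ at distance $\epsilon$. Put $a=\gamma$ and $b=1+\gamma$. By Lemma A.1 and (A.1),
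$$R_f(x',\Sigma',\gamma)=a\int k'\,\operatorname{tr}(\Sigma'A)\,d\nu,$$
where $k'$ is the Gaussian density with mean $x'$, real covariance $a\Sigma'$ and imaginary covariance $b\Sigma'$. The dimension is fixed. So for small $\epsilon$,
$$|k'\operatorname{tr}(\Sigma'A)-k_{a,b}|\le C\epsilon\,k_{2b,2b}.$$
Lemma A.1 gives $\int k_{2b,2b}\,d\nu\le D/2b$. The two counts thus differ by at most $C\epsilon$.

Now take any sequence of distributions in the class, and pass to a subsequence along which the covariance converges. The moment bound gives Donsker's theorem for the centered partial sums. It also gives consistency of the sample covariance, uniformly over $n\in[\delta N,N/\delta]$.

By Skorokhod's representation and the continuity just proved, the counts at the true $\tau$ differ by $o_p(1)$ from those of a Gaussian model with the same mean and the limiting covariance. This holds uniformly over the window. The thresholds for the counts are bounded away from zero there. The bounds in Theorem 3.1 and (A.3) hold for every polynomial and are continuous in the thresholds. Both claims follow. ∎
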